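# Consistency of graph component analysis: Role of the partition function and the number of link states

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph component analysis (GCA) estimates latent vectors from node data and link weights by fitting an additive density ratio. Its ratio model omits the partition function of the link distribution. This paper asks when the omission is harmless. For finitely many link states, we prove that GCA is Fisher consistent if and only if the partition function factorizes over the latent components. The criterion does not depend on the latent distribution and needs no separate identifiability assumption, because factorization itself forces identifiability. On a compact latent space, the negative half extends to local minimizers. We then apply the criterion to $d$ components and $K+1$ link states. Models on which GCA is consistent exist exactly when $K\ge d$, and at $K=d$ they are given by trees of elliptic coordinates. Bilinear links need $2^d$ states. For $K<d$, we give a lower bound on the misfit of the true components that is sharp up to a constant. Finally, we construct identifiable models on which GCA selects an almost arbitrary rotation of the latent vector.

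## 1 Introduction

A method for representation learning needs two guarantees. The model must determine the latent variables, and the objective function must be optimized by them. Linear independent component analysis (ICA) is identifiable (Comon, 1994), while nonlinear ICA in general is not (Hyvärinen and Pajunen, 1999). Temporal structure or auxiliary data can restore identifiability (Hyvärinen and Morioka, 2017; Hyvärinen et al., 2019).

Sasaki (2024) used the link weights of a graph as auxiliary data. He gave identifiability conditions under which the maximum link state $K$ is at least the latent dimension $d$, and proposed GCA as an estimator. In his model, the log-probability of a link weight is a sum over components minus a log-partition function $\log Z$. GCA keeps the sum and has no term for $\log Z$, although $Z$ depends on all components of both nodes. Thus, identifiability of the model does not settle whether GCA recovers the latent vector.

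This paper shows that it does so exactly when $Z$ is a product over the components. Neither direction is automatic. A correctly specified model may have spurious solutions, and a misspecified objective may still select the right components, as often happens in linear ICA. We rule out both possibilities.

The criterion gives a new meaning to the inequality $K\ge d$. Identifiability does not require it, but consistency of GCA does. The inequality is also far from sufficient. For bilinear links, which Sasaki identifies up to permutation, scale and shift, the required number of states is exponential in $d$.

## 2 Data generative model and objective function

Let $d\ge2$, and let $\Omega$ be $\mathbb R^d$ or $[0,1]^d$. The latent vectors $s,s'\in\Omega$ of two nodes have joint density $\mu$. We write $t_i=(s_i,s_i')$ and $t=(t_1,\dots,t_d)$. We observe $x=f(s)$ and $x'=f(s')$, where $f$ is a smooth embedding, and a link weight $w\in W=\{0,\dots,K\}$, $K<\infty$, drawn from

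$$
\log p(w\mid t)=\sum_{i=1}^d q_i(w,s_i,s_i')-\log Z(t). \tag{1}
$$

Let $P$ be the law of $(w,t)$, and $\pi$ the marginal law of $w$.

Since $f$ is an embedding, we regard a smooth encoder of $x$ as a smooth map $h:\Omega\to\mathbb R^d$. It need not be invertible. The true unmixing function is $h=\mathrm{id}$. The ratio model of GCA is

$$
r(w,t)=\sum_{j=1}^d\psi_j\bigl(w,h_j(s),h_j(s')\bigr), \tag{2}
$$

where each $\psi_j(w,\cdot,\cdot)$ is smooth and symmetric. Sasaki's bias term $b(w)$ is absorbed into $\psi_1$. GCA minimizes the Donsker–Varadhan objective

$$
J(r)=-\mathbb E_P[r]+\log\mathbb E_{\pi\otimes\mu}[e^r]
$$

over the pairs $(h,\psi)$ for which both expectations are finite.

Let $Q_r$ be the probability measure proportional to $e^r\,\pi\otimes\mu$. With $I$ denoting mutual information,

$$
J(r)=-I(w;t)+\mathrm{KL}(P\,\|\,Q_r). \tag{3}
$$

We call $(h,\psi)$ *exact* if $Q_r=P$. For positive $\mu$ and continuous $q_i$, this means that $r$ equals $r^*=\log\bigl(p(w\mid t)/\pi_w\bigr)$ everywhere, up to a constant.

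## 3 Consistency theory

We first define consistency, and then study global and local minimizers.

### 3.1 Definition of consistency

We say that $h$ *recovers* $s$ if $h_j(s)=\phi_j(s_{\sigma(j)})$ for a permutation $\sigma$ and nonconstant functions $\phi_j$. GCA is *consistent* if $J$ has a minimizer and every minimizer recovers $s$. This is Fisher consistency, a property of the population objective.

We say that $Z$ *factorizes* if $Z(t)=\prod_i z_i(t_i)$. This is a property of the link distribution alone. It says that independent pairs $t_1,\dots,t_d$ would remain independent given $w$.

### 3.2 A necessary and sufficient condition

**Theorem 1.** *Assume the following.*

- **(A1)** *The density $\mu$ is positive, continuous and symmetric in $(s,s')$. Each $q_i(w,\cdot,\cdot)$ is smooth and symmetric.*
- **(A2)** *For every $i$ and every open interval $L$ of values of $s_i$, some difference $q_i(w,\cdot,\cdot)-q_i(0,\cdot,\cdot)$ is nonconstant on $L\times L$.*

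*Then GCA is consistent if and only if $Z$ factorizes. More precisely:*

1. *If $Z$ factorizes, there is a minimizer with $h=\mathrm{id}$. Every minimizer is exact and recovers $s$.*
2. *If $Z$ does not factorize, no minimizer recovers $s$.*
3. *If $Z$ does not factorize and (A3) below holds, $J$ has no minimizer.*

- **(A3)** *There is a point $\bar s$ such that, for every $s$, the vectors $\bigl(\partial_1\partial_2[q_i(w,\cdot,\cdot)-q_i(0,\cdot,\cdot)](s_i,\bar s_i)\bigr)_{i=1}^d$, $w\in W$, span $\mathbb R^d$.*

The proof is given in Appendix B. For real analytic $q_i$, Assumption (A2) only says that every component affects the links. Assumption (A3) follows from condition (D3) in Corollary 5 of Sasaki (2024), and is used only in part 3.

In part 1, exactness makes $p(w\mid t)$ a function of $w$, $h(s)$ and $h(s')$. Hence $\phi_j$ separates any two values of $s_{\sigma(j)}$ that the link probabilities separate.

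Part 1 has no rank condition and no non-Gaussianity condition. Spurious solutions require a term proportional to $\xi(s_i)\xi(s_i')$ in the log-probabilities, and the exponential of such a term has infinite rank as a kernel. We show that finitely many probabilities containing such terms cannot sum to one. Some restriction on $W$ is needed here: for continuous weights $w\sim N(s+s',I_d)$, the log-density is additive in every orthonormal coordinate system.

### 3.3 Local minimizers

Part 2 of Theorem 1 compares the true unmixing function with distant encoders. One might hope that it remains a local minimizer. We call $(h,\psi)$ a *local minimizer* if no sufficiently $C^1$-small smooth perturbation of $h$ and $\psi$ within (2) decreases $J$.

**Theorem 2.** *Assume (A1) and the following.*

- **(B1)** *$\Omega=[0,1]^d$.*
- **(B2)** *$(h,\psi)$ is a local minimizer, and $\nabla h_j\neq0$ almost everywhere for some $j$.*

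*Then $(h,\psi)$ is exact. In particular, if $Z$ does not factorize, $h$ does not recover $s$.*

The proof is given in Appendix C. Small $C^1$ perturbations of an embedding of the cube are embeddings. Thus, requiring an invertible encoder does not remove the failure. When $Z$ factorizes and (A2) holds, Theorems 1 and 2 show instead that every local minimizer satisfying (B2) is global and recovers $s$.

### 3.4 Restoring the partition function

The usual remedy is to learn the normalizer as well (see Ma and Collins, 2018). Here this means adding a free smooth symmetric term $a(s,s')$ to (2). Then $r^*$ belongs to the model, so all minimizers are exact. The proof of part 3 uses only differences between link states, in which $a$ cancels. Hence the modified method is consistent under (A1) and (A3), whether or not $Z$ factorizes.

## 4 Related works

The closest work on estimation is Ma and Collins (2018). For conditional models on finite sets, they proved that binary noise contrastive estimation is consistent under self-normalization, and gave an example in which it fails without it. Andreas et al. (2015) studied the cost of approximate self-normalization in log-linear models, and Dai et al. (2026) studied the bias of ranking objectives under misspecification. The risk of omitting a normalizer is therefore known. Theorem 1 decides the question for each individual link model, with a nonparametric encoder and with recovery of components as the goal.

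The comparison of cross-derivatives in Appendix B follows Hyvärinen and Morioka (2017), Hälvä et al. (2021), Schell and Oberhauser (2023) and Sasaki (2024). These works assume rank conditions or exclude quasi-Gaussian interactions. We derive such an exclusion from normalization.

The inequality in Theorem 3 below is a special case of the splitting theorem for product tensors of Lovitz and Petrov (2023). We include a short proof because the classification at $K=d$ starts from it. A related equality problem for products of codes leads to Reed–Solomon codes (Mirandola and Zémor, 2015). The formulas in our classification are classical. Under $p\mapsto\sqrt p$, they become the separation coordinates on the sphere, classified by Kalnins and Miller (1986) and organized into associahedra by Schöbel and Veselov (2015). We show directly, without differentiability, that normalization forces these formulas.

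## 5 Application to link models

This section studies which link models satisfy the criterion. We assume (A1) and (A2) throughout.

### 5.1 The number of link states

For interlacing numbers $\lambda_0<\tau_1<\lambda_1<\dots<\tau_m<\lambda_m$, put

$$
\omega_k(\tau)=\frac{\prod_{i=1}^m(\lambda_k-\tau_i)}{\prod_{l\ne k}(\lambda_k-\lambda_l)},\qquad k=0,\dots,m. \tag{4}
$$

These numbers are positive by interlacing. They sum to one by Lagrange interpolation of the monic polynomial $\prod_i(z-\tau_i)$.

An *elliptic tree model* is built as follows.

- Take a rooted tree with leaf set $W$, in which every internal vertex has at least two children.
- Give a vertex with $m+1$ children constants $\lambda_0<\dots<\lambda_m$, one for each child.
- Assign one latent component $i$ to each gap between consecutive constants, together with a function $\tau_i(t_i)$ taking values in that gap. Each component is used exactly once in the tree.

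The link state is drawn by descending from the root with the probabilities (4). Binary trees give the hierarchical softmax (Morin and Bengio, 2005). The smallest other example is

$$
p(\cdot\mid t)=\Bigl(\tfrac12(1+\tau_1)(1+\tau_2),\ -\tau_1\tau_2,\ \tfrac12(1-\tau_1)(1-\tau_2)\Bigr),\qquad -1<\tau_1<0<\tau_2<1.
$$

Let $\rho_i+1$ be the dimension of the span of the functions $e^{q_i(w,\cdot,\cdot)}$, $w\in W$. By (A2), $\rho_i\ge1$.

**Theorem 3.** *If GCA is consistent, then $K\ge\sum_i\rho_i\ge d$. When $K=d$, GCA is consistent if and only if the link distribution is an elliptic tree model.*

The proof is given in Appendix D. Any smooth symmetric $\tau_i$ that are nonconstant on every square $L\times L$ give an admissible tree model. Splitting a state in fixed proportions preserves factorization. Thus, models on which GCA is consistent exist exactly when $K\ge d$. They are exceptional for every $K$, since a single component with $\rho_i=K$ already violates the inequality.

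This threshold belongs to the estimator. For every $d$ there are identifiable models with $K=2$, as shown at the end of Appendix B.

### 5.2 Bilinear links

For symmetric links, the condition that removes the elementwise nonlinearities in Proposition 4 of Sasaki (2024) amounts to

$$
q_i(w,s_i,s_i')=\alpha_i(w)s_is_i'+c_i(w,s_i)+c_i(w,s_i') \tag{5}
$$

with nonconstant $\alpha_i$, up to terms that do not depend on $w$.

**Proposition 4.** *Suppose that (5) holds and GCA is consistent. Then $\alpha_1(w),\dots,\alpha_d(w)$ are independent under $p(\cdot\mid t)$ for every $t$. Consequently,*

$$
K+1\ \ge\ \prod_{i=1}^d|\alpha_i(W)|\ \ge\ 2^d.
$$

The proof is given in Appendix E. The bound is attained by $W=\{0,1\}^d$ and $q_i=w_is_is_i'$.

In Sasaki's experiments, each $\alpha_i$ is almost surely injective. Hence $Z$ does not factorize in any of those models with at least two components and two states. The experiments use a restricted ratio model and report approximate recovery, which our results do not exclude.

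### 5.3 Size of the misfit

The loss of the true unmixing function relative to the optimal value is

$$
\Delta=\inf_\psi J(\mathrm{id},\psi)-\inf_{h,\psi}J(h,\psi).
$$

Put $u_i(w,t_i)=P(w\mid t_i)/\pi_w-1$. Let $\theta_i=\mathbb E_{\pi\otimes\mu}[u_i^2]$ be the $\chi^2$-information between $w$ and $t_i$, and let $\theta=\sum_i\theta_i$.

**Theorem 5.** *Assume the following.*

- **(C1)** *The pairs $t_1,\dots,t_d$ are independent.*
- **(C2)** *For all $i$ and $w$, we have $1+u_i(w,\cdot)\le B$ and $\sum_j\mathbb E_\mu[u_j(w,t_j)^2]\le B$.*

*Then*

$$
\Delta\ \ge\ \frac1{18B^2}\Bigl(\frac{\theta^2}{K}-\sum_{i=1}^d\theta_i^2\Bigr).
$$

*For every $1\le K<d$, the constant $1/18$ cannot be replaced by a number larger than $1/4$.*

The proof is given in Appendix F. For equally informative components, the bound is $\frac{\theta^2}{18B^2}\bigl(\frac1K-\frac1d\bigr)$. Thus, the threshold $K=d$ also governs approximate fit.

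## 6 Illustration on an artificial model

The proofs of Theorems 1 and 2 use rapidly varying encoders. The next example shows that the failure can be complete even with linear ones. Let $s,s'$ be independent standard Gaussian vectors, let $H$ be an orthogonal matrix, and put

$$
p_\varepsilon(w\mid t)\propto\exp\Bigl(w^\top H(s+s')+\varepsilon\sum_i w_is_is_i'\Bigr),\qquad w\in\{0,1,2\}^d.
$$

This model has the form (5). For $\varepsilon\ne0$, it satisfies the conditions of Corollary 5 of Sasaki (2024), with the states $0$ and $(1,\dots,1)^\top+e_k$, $k=1,\dots,d$. Hence $s$ is identifiable.

**Proposition 6.** *Minimize $J$ over all $\psi$ and all encoders $h(s)=Os$ with $O$ orthogonal. Minimizers $O_\varepsilon$ exist. As $\varepsilon\to0$, every limit point of $O_\varepsilon$ equals $H$ up to the order and signs of its rows.*

The proof is given in Appendix G. If $H$ is a normalized Hadamard matrix, the absolute correlation between every estimated component and every true component tends to $d^{-1/2}$. The modified method of Section 3.4 recovers $s$ for every $\varepsilon\neq0$.

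## 7 Conclusion

For finitely many link states, GCA is consistent exactly when the partition function factorizes. This requires $K\ge d$ in general and $K\ge2^d-1$ for bilinear links, and at $K=d$ it leaves only the elliptic tree models. Under (A3), learning the normalizer restores consistency. Our results concern the population objective. We have not treated finite samples, countably many states, or the bias of a particular network architecture.

## Appendix A: Useful lemmas

A kernel has *finite rank* if it is a finite sum of products $a(x)b(y)$ of continuous functions.

**Lemma 7.** *Let $\gamma_1,\dots,\gamma_m$ be distinct real numbers, and let $R_1,\dots,R_m$ be finite-rank kernels on $L\times L$, where $L$ is a nondegenerate interval. If $\sum_ke^{\gamma_kxy}R_k(x,y)=0$ on $L\times L$, then every $R_k$ is zero.*

*Proof.* Write $R_k=\sum_{l=1}^{n_k}a_{kl}(x)b_{kl}(y)$, with $a_{k1},\dots,a_{kn_k}$ linearly independent. We may assume $n=\sum_kn_k>0$. For $x_1,\dots,x_n\in L$, consider

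$$
D(y)=\det\bigl[e^{\gamma_kx_jy}a_{kl}(x_j)\bigr]_{j,(k,l)}.
$$

Laplace expansion along the column blocks gives

$$
D(y)=\sum_\chi\pm\Bigl(\prod_k\det[a_{kl}(x_j)]_{j\in\chi^{-1}(k),\,l}\Bigr)\exp\Bigl(y\sum_j\gamma_{\chi(j)}x_j\Bigr),
$$

where $\chi$ runs over the maps with $|\chi^{-1}(k)|=n_k$ for all $k$.

By linear independence and continuity, the coefficient of a fixed $\chi$ is nonzero on a nonempty open subset of $L^n$. The linear forms $\sum_j\gamma_{\chi(j)}x_j$ are distinct, so they take distinct values at some point of that subset. For this point, $D$ is a nonzero entire function. The hypothesis gives $b_{kl}(y)=0$ for all $k,l$ whenever $D(y)\ne0$. Continuity completes the proof. ∎

**Lemma 8.** *Let $\varphi$ be $C^1$ on an open box, with $\partial_i\varphi\,\partial_k\varphi=0$ for all $i\ne k$. Then $\varphi$ depends on at most one coordinate.*

*Proof.* Suppose $\partial_i\varphi(s^0)=c\ne0$. Within the slice $\{s_i=s_i^0\}$, the set where $\partial_i\varphi=c$ is closed. It is also open, because near each of its points the other partial derivatives vanish and $\varphi$ depends on $s_i$ only. Hence $\partial_i\varphi=c$ on the whole slice. If $\partial_k\varphi\ne0$ somewhere for $k\neq i$, the same holds on a slice $\{s_k=\text{const}\}$. The two slices meet, a contradiction. ∎

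**Lemma 9.** *Under (A1), $\inf_{h,\psi}J=-I(w;t)$. Hence the minimizers are precisely the exact pairs.*

*Proof.* The lower bound is (3). For the upper bound, we pack all coordinates into one, a device familiar from Kolmogorov's superposition theorem.

The function $r^*$ is bounded above and $P$-integrable, because $W$ is finite. Thus $J(\max(r^*,-M))\to J(r^*)$ as $M\to\infty$. It suffices to approximate $J(\bar r)$ for bounded, continuous, symmetric $\bar r$.

Take a finite measurable partition of $\Omega$, a point $z_k$ in each cell, and let $k(s)$ be the index of the cell containing $s$. Along a sequence of partitions with $z_{k(s)}\to s$, the step functions $\bar r(w,z_{k(s)},z_{k(s')})$ converge boundedly to $\bar r$. For a fixed partition, put

$$
\psi_1(w,y,y')=\sum_{k,l}\bar r(w,z_k,z_l)\,\beta(y-k)\beta(y'-l),\qquad\psi_2=\dots=\psi_d=0,
$$

where $\beta$ is smooth, supported in $(-\frac12,\frac12)$, and $\beta(0)=1$. Let smooth functions $h_1$ tend to $k(\cdot)$ almost everywhere. Then (2) converges boundedly and almost everywhere to the step function. In both limits, $J$ converges by dominated convergence. ∎

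**Lemma 10.** *If the $t_i$ are independent, then $J(\mathrm{id},\psi)\ge-\sum_iI(w;t_i)$. Equality holds for $\psi_i=\log\bigl(P(w\mid t_i)/\pi_w\bigr)$, when these functions are smooth.*

*Proof.* This choice gives $Q^*(w,t)=\pi_w\prod_iP(t_i\mid w)$, and

$$
\mathrm{KL}(P\|Q^*)=I(w;t)-\sum_iI(w;t_i).
$$

For any $\psi$, the $t_i$ are independent given $w$ under $Q_r$. The chain rule then gives $\mathrm{KL}(P\|Q_r)=\mathrm{KL}(P\|Q^*)+\mathrm{KL}(Q^*\|Q_r)$. Now apply (3). ∎

## Appendix B: Proof of Theorem 1

We work in the interior of $\Omega$. The conclusions extend to the boundary by continuity.

**Part 1.** If $Z$ factorizes, its factors can be taken positive, smooth and symmetric, as one sees by freezing all but one $t_i$. Thus

$$
\log p(w\mid t)=\sum_i\ell_i(w,t_i),\qquad\ell_i=q_i-\log z_i. \tag{6}
$$

There is therefore an exact pair with $h=\mathrm{id}$, and every minimizer is exact. Define

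$$
M_i(a,b)=\bigl(\partial_a\partial_b\ell_i(w,a,b)\bigr)_{w\in W}\in\mathbb R^W.
$$

*Step 1.* We claim that on no open square $L\times L$ can we have

$$
M_i(a,b)=\alpha(a)\beta(b)\,v \tag{7}
$$

with continuous scalar functions $\alpha,\beta$ and a vector $v\in\mathbb R^W$, possibly zero.

Suppose that (7) holds. If $M_i$ vanishes on the square, take $v=0$ and $\alpha=\beta=1$. Otherwise symmetry makes $\beta$ proportional to $\alpha$. After rescaling $v$ and shrinking $L$, we may assume in both cases that $\beta=\alpha$ and that $\alpha$ has no zeros. Let $\xi$ be a primitive of $\alpha$. Integration and symmetry give

$$
\ell_i(w,a,b)=v_w\xi(a)\xi(b)+c_w(a)+c_w(b).
$$

Freeze the other components. Since the probabilities sum to one,

$$
\sum_we^{v_w\xi(a)\xi(b)}C_w(a)C_w(b)=1,
$$

where $C_w$ is a positive multiple of $e^{c_w}$. Group the terms by the value of $v_w$, and apply Lemma 7 in the variables $\xi(a),\xi(b)$. A nonzero value of $v_w$ would have a strictly positive coefficient, so $v=0$.

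Hence $C(a)^\top C(b)=1$ for all $a,b\in L$, which gives $\|C(a)-C(b)\|^2=0$. Each $\ell_i(w,\cdot,\cdot)$ is then constant on $L\times L$, contradicting (A2).

*Step 2.* Let $(h,\psi)$ be exact. Put $A_{ji}(s)=\partial_ih_j(s)$, and let $N_j\in\mathbb R^W$ be the mixed second derivative of $\psi_j$ at $(h_j(s),h_j(s'))$. Differentiating $r=r^*+\text{const}$ once in $s$ and once in $s'$ gives, for each link state,

$$
\operatorname{diag}\bigl(M_i(s_i,s_i')\bigr)=A(s)^\top\operatorname{diag}(N_j)\,A(s'). \tag{8}
$$

By Step 1, the open set $G_i=\{a:M_i(a,\cdot)\not\equiv0\}$ is dense. For $s\in G=\prod_iG_i$, choose $s'$ such that all the vectors $M_i(s_i,s_i')$ are nonzero. A generic linear combination over link states makes the left side of (8) invertible. Thus $A(s)$ is invertible on $G$. With $\Gamma=A^{-\top}$, equation (8) becomes

$$
\Gamma_{ji}(s)\,M_i(s_i,s_i')=A_{ji}(s')\,N_j,\qquad s\in G. \tag{9}
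$$

*Step 3.* Suppose that row $j$ of $A$ has two nonzero entries somewhere. By continuity, this happens at some $s^0\in G$. Since $\sum_i\Gamma_{ji}A_{ji}=1$, there is an index $i$ with $\Gamma_{ji}(s^0)\ne0$. Choose $k\ne i$ with $A_{jk}(s^0)\ne0$. For $s,s'$ near $s^0$, eliminating $N_j$ from (9) yields

$$
M_i(s_i,s_i')=\frac{\Gamma_{jk}(s)}{\Gamma_{ji}(s)}\,\frac{A_{ji}(s')}{A_{jk}(s')}\,M_k(s_k,s_k').
$$

Freezing all coordinates except $s_i,s_i'$ gives (7), a contradiction.

By Lemma 8, each $h_j$ depends on at most one coordinate. Since $A$ is invertible somewhere, $h$ recovers $s$.

**Part 2.** A minimizer is exact by Lemma 9. If it recovers $s$, then $\log p(0\mid t)$ is a sum of functions of single $t_i$. By (1), so is $\log Z$.

**Part 3.** By Lemma 9 and part 2, it suffices to show that (A3) makes every exact pair recover $s$. Subtract the equation $r=r^*+\text{const}$ for state $0$ from that for state $w$. This removes $Z$. Differentiating as before gives

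$$
D_w(s,s')=A(s)^\top\widetilde D_w(s,s')A(s'), \tag{10}
$$

where both $D_w$ and $\widetilde D_w$ are diagonal, and the diagonals of $D_w(s,\bar s)$ are the vectors in (A3).

Taking linear combinations, we obtain diagonal matrices $E_i$ with $e_ie_i^\top=A(s)^\top E_iA(\bar s)$. Summing over $i$ shows that $A(s)$ and $A(\bar s)$ are invertible. Now $E_i=(A(s)^{-\top}e_i)(e_i^\top A(\bar s)^{-1})$ is diagonal of rank one, so $A(s)^{-\top}e_i$ is a multiple of a coordinate vector. Thus $A(s)$ is a scaled permutation matrix for every $s$, and Lemma 8 applies. ∎

*Remark.* Take $K=2$ and $q_i=\alpha_i(w)s_is_i'$ with $(\alpha_i(0),\alpha_i(1),\alpha_i(2))=(0,1,i)$. Any other smooth representation of the form (1) satisfies (10). Therefore

$$
\operatorname{diag}(1,\dots,d)=A(s')^{-1}\widetilde D_1^{-1}\widetilde D_2A(s').
$$

The eigenvalues are distinct, so $A(s')$ is a scaled permutation matrix. This classical diagonalization argument and Lemma 8 give the identifiability claimed in Section 5.1.

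## Appendix C: Proof of Theorem 2

Let $j=1$ in (B2). Let $R_w(s,s')$ be the density of $P-Q_r$, and write $R[F]=\mathbb E_PF-\mathbb E_{Q_r}F$. For bounded $F$, Hoeffding's lemma gives

$$
J(r+F)-J(r)=-\mathbb E_PF+\log\mathbb E_{Q_r}e^F\le-R[F]+\tfrac12\|F\|_\infty^2. \tag{11}
$$

Suppose that $R\ne0$. Each $R_w$ is symmetric. By polarization, there are a state $w_0$ and a smooth function $a$ with

$$
\kappa=\frac14\iint R_{w_0}(s,s')\,a(s)a(s')\,ds\,ds'\ne0.
$$

For large $N$, put $\vartheta=Nh_1(s)$ and $\delta=a(s)\cos\vartheta$. Primes denote the same quantities at $s'$. Consider the perturbation

$$
h_1\mapsto h_1+\epsilon\delta,\qquad\psi_1\mapsto\psi_1+\eta\,\mathbf 1_{\{w=w_0\}}\sin(Ny)\sin(Ny').
$$

Its $C^1$ size is $O(N|\epsilon|+N|\eta|)$. It changes $r$ by $D_\epsilon+\eta\Phi_\epsilon$, where $D_\epsilon$ is the change of the original term $\psi_1$, and

$$
\Phi_\epsilon=\mathbf 1_{\{w=w_0\}}\sin(\vartheta+N\epsilon\delta)\sin(\vartheta'+N\epsilon\delta').
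$$

By compactness, $D_\epsilon=O(\epsilon)$ and $D_\epsilon+D_{-\epsilon}=O(\epsilon^2)$, uniformly in $N$. For each fixed $N$, taking $\epsilon=0$ and small $\eta$ of both signs in (11) shows that $R[\Phi_0]=0$.

Taylor expansion gives, uniformly,

$$
\tfrac12(\Phi_\epsilon+\Phi_{-\epsilon})=\Phi_0+(N\epsilon)^2\,\Xi_N+O\bigl((N\epsilon)^4\bigr),
$$

where

$$
\Xi_N=\mathbf 1_{\{w=w_0\}}\Bigl(\delta\delta'\cos\vartheta\cos\vartheta'-\tfrac12(\delta^2+\delta'^2)\sin\vartheta\sin\vartheta'\Bigr).
$$

The expression in parentheses is a trigonometric polynomial in $(\vartheta,\vartheta')$. Its coefficients do not depend on $N$, and its constant term is $a(s)a(s')/4$. Since $\nabla h_1\ne0$ almost everywhere, the map $(s,s')\mapsto(h_1(s),h_1(s'))$ sends absolutely continuous measures to absolutely continuous measures. The Riemann–Lebesgue lemma therefore gives $R[\Xi_N]\to\kappa$.

Take $\eta=\operatorname{sign}(\kappa)N^{-3/2}$ and $\epsilon=\pm N^{-3/2}$. By (11), the average change of $J$ over the two signs is at most

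$$
-(|\kappa|+o(1))N^{-5/2}+O(N^{-3}),
$$

which is negative for large $N$. Both perturbations have $C^1$ size $O(N^{-1/2})$, contradicting (B2). Hence $R=0$. The last assertion follows as in part 2 of Theorem 1. ∎

## Appendix D: Proof of Theorem 3

In a tree model, each probability is a product of functions of single $t_i$. Hence $Z$ factorizes, and GCA is consistent by Theorem 1. Conversely, consistency gives (6).

*Step 1: orthogonality.* Fix $t^0$, put $\nu=p(\cdot\mid t^0)$, and write $\langle\cdot\rangle$ for the mean under $\nu$. Define

$$
F_i(w,t_i)=e^{\ell_i(w,t_i)-\ell_i(w,t_i^0)},
$$

so that $p=\nu\prod_iF_i$. Setting $t_k=t_k^0$ outside an index set $E$ gives $\langle\prod_{i\in E}F_i\rangle=1$. Expanding the product, we obtain

$$
\Bigl\langle\prod_{i\in E}(F_i-1)\Bigr\rangle=0\qquad(E\ne\emptyset). \tag{12}
$$

Thus the spaces $U_i=\operatorname{span}_{t_i}\{F_i(\cdot,t_i)-1\}\subset L^2(\nu)$ are orthogonal to each other and to $1$. The vectors $F_i(\cdot,t_i)$ span a space of dimension $\rho_i+1$ containing $1$. Hence $\dim U_i=\rho_i$, and $\sum_i\rho_i\le K$.

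*Step 2: supports.* Let $K=d$. Then $F_i=1+\xi_i(t_i)v_i$, where $1,v_1,\dots,v_d$ is an orthonormal basis of $L^2(\nu)$. For $i\ne j$, equation (12) makes $v_iv_j$ orthogonal to $1$ and to all other $v_k$. Hence $v_iv_j=av_i+bv_j$ for some numbers $a,b$. Let $S_i=\{w:v_i(w)\ne0\}$. There are three cases.

- (a) If $a=b=0$, then $S_i$ and $S_j$ are disjoint.
- (b) If exactly one coefficient is nonzero, say $a$, then $v_j=a$ on $S_i$. Thus $S_i\subset S_j$, strictly because $\langle v_j\rangle=0$.
- (c) If $ab\ne0$, then $S_i=S_j$, and $a/v_j+b/v_i=1$ on this set.

For a support $S$, let $E(S)=\{i:S_i=S\}$ and $m=|E(S)|$. Choose $i_0\in E(S)$ and put $\lambda=1/v_{i_0}$ on $S$. By (c),

$$
v_i=\frac{c_i}{\lambda-\tau_i^0}\quad\text{on }S,\qquad i\in E(S), \tag{13}
$$

with $c_i\ne0$. The constants $\tau_i^0$ are distinct, since the $v_i$ are linearly independent. Call the level sets of $\lambda$ the *children* of $S$. There are at least two. By (b), every support strictly inside $S$ lies in one child.

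*Step 3: the tree.* Let $X$ be $W$, a support, or a child of a support. By (a)–(c), each $v_j$ is either supported in $X$ or constant on $X$. Therefore:

$(*)$ Every mean-zero function supported in $X$ is a combination of the $v_j$ with $S_j\subset X$.

If $|X|\ge2$, then $X$ contains a support by $(*)$. Let $S$ be a maximal one. Every support in $X$ lies in $S$ or is disjoint from it. So the mean-zero function $\mathbf 1_S-\frac{\nu(S)}{\nu(X)}\mathbf 1_X$ is orthogonal to all the $v_j$ in $(*)$, and must vanish. Hence $X=S$ is itself a support.

Starting at $W$ and passing to children thus gives a tree whose leaves are singletons. Its internal vertices are exactly the supports.

A mean-zero function supported in $S$ and constant on its children is orthogonal to every $v_j$ with $S_j\subsetneq S$. By $(*)$, the $v_i$ with $i\in E(S)$ form a basis of these functions. So $S$ has $m+1$ children $C_0,\dots,C_m$, on which $\lambda$ takes values $\lambda_0<\dots<\lambda_m$.

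*Step 4: the probabilities.* Consider

$$
g(z)=\sum_{k=0}^m\frac{\nu(C_k)/\nu(S)}{z-\lambda_k}.
$$

By (13) and $\langle v_i\rangle=0$, it vanishes at each $\tau_i^0$. Its numerator is monic of degree $m$, so

$$
g(z)=\frac{\prod_{i\in E(S)}(z-\tau_i^0)}{\prod_k(z-\lambda_k)}.
$$

The residues are positive, so exactly one $\tau_i^0$ lies in each gap. Computing the residues gives $\nu(C_k)/\nu(S)=\omega_k(\tau^0)$.

Put $\tau_i=\tau_i^0-c_i\xi_i(t_i)$. Then $F_i=(\lambda-\tau_i)/(\lambda-\tau_i^0)$ on $S$, and $F_i=1$ off $S$. Since $F_i>0$, the function $\tau_i$ stays in the gap containing $\tau_i^0$. On $C_k$, we have

$$
\frac{\nu(C_k)}{\nu(S)}\prod_{i\in E(S)}F_i=\omega_k(\tau).
$$

Multiplying along the path from the root to $w$ gives $\nu_w\prod_iF_i=p(w\mid t)$, as required. ∎

## Appendix E: Proof of Proposition 4

Group the states by the vector $a=(\alpha_1(w),\dots,\alpha_d(w))$. Then

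$$
Z(t)=\sum_{a\in\prod_i\alpha_i(W)}e^{\sum_ia_is_is_i'}R_a(t),\qquad R_a=\sum_{w:\,\alpha(w)=a}\ \prod_ie^{c_i(w,s_i)+c_i(w,s_i')},
$$

where empty sums are zero. By Theorem 1, $Z=\prod_iz_i$ with $z_i>0$. Freezing the other components shows that

$$
z_i(t_i)=\sum_{a_i\in\alpha_i(W)}e^{a_is_is_i'}R_{i,a_i}(t_i)
$$

with strictly positive finite-rank kernels $R_{i,a_i}$.

Expand $Z-\prod_iz_i=0$, and apply Lemma 7 successively in $t_1,\dots,t_d$. This gives $R_a=\prod_iR_{i,a_i}$ for every $a$. Hence

$$
P(\alpha(w)=a\mid t)=\prod_i\frac{e^{a_is_is_i'}R_{i,a_i}(t_i)}{z_i(t_i)}>0.
$$

The $\alpha_i(w)$ are therefore independent, and every combination of their values occurs. ∎

## Appendix F: Proof of Theorem 5

*Lower bound.* By Lemmas 9 and 10, $\Delta\ge\mathrm{KL}(P\|Q)$, where $Q$ has density $\prod_i(1+u_i)$ with respect to $\pi\otimes\mu$. Define

$$
T_{ij}=\sum_w\pi_wu_i(w,t_i)u_j(w,t_j),\qquad T=\sum_{i<j}T_{ij},\qquad V=\sum_{i<j}\mathbb E_\mu T_{ij}^2.
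$$

Each $T_{ij}$ has $\mu$-mean zero in either variable. Therefore $\mathbb E_PT=0$, $\mathbb E_PT^2=V$ and $\mathbb E_QT=V$.

The vector $u_i(\cdot,t_i)$ lies in the $K$-dimensional space of mean-zero functions in $L^2(\pi)$. Let $\Sigma_i$ be its covariance operator. Then $\operatorname{tr}\Sigma_i=\theta_i$ and $\mathbb E_\mu T_{ij}^2=\operatorname{tr}(\Sigma_i\Sigma_j)$. The trace argument of Welch (1974) gives

$$
2V=\operatorname{tr}\Bigl[\Bigl(\sum_i\Sigma_i\Bigr)^2\Bigr]-\sum_i\operatorname{tr}(\Sigma_i^2)\ \ge\ \frac{\theta^2}K-\sum_i\theta_i^2. \tag{14}
$$

Let $\mathbb E_w$ denote expectation under the product measure $Q(\cdot\mid w)$. Its $i$-th factor has density $1+u_i(w,\cdot)\le B$ with respect to the marginal $\mu_i$. The orthogonal Hoeffding decomposition of $T$ gives

$$
\mathbb E_wT^2\le(\mathbb E_wT)^2+\sum_i\mathbb E_w\Bigl(\sum_{j\ne i}\mathbb E_w[T_{ij}\mid t_i]\Bigr)^2+\sum_{i<j}\mathbb E_wT_{ij}^2.
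$$

We bound the three terms using (C2) and the Cauchy–Schwarz inequality.

- Since $\mathbb E_wT=\sum_{i<j}\mathbb E_\mu[T_{ij}u_i(w,t_i)u_j(w,t_j)]$, the first term is at most $B^2V/2$.
- Since $\mathbb E_w[T_{ij}\mid t_i]=\int T_{ij}u_j(w,\cdot)\,d\mu_j$, the inner square is at most $B\sum_{j\ne i}\int T_{ij}^2\,d\mu_j$. So the second term is at most $2B^2V$.
- The third term is at most $B^2V$.

Thus $\mathbb E_QT^2\le\frac72B^2V$. We also have $B\ge1$ and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. The Cauchy–Schwarz inequality now gives

$$
V^2=(\mathbb E_QT-\mathbb E_PT)^2\le2\,\mathrm{KL}(P\|Q)\,(\mathbb E_PT^2+\mathbb E_QT^2)\le9B^2V\Delta.
$$

Together with (14), this proves the bound.

*Sharpness.* Let $\mu$ be uniform on $[0,1]^{2d}$. The functions $\tau_i=12(s_i-\frac12)(s_i'-\frac12)$ are independent, with mean zero and variance one. Give $W$ the uniform measure, and choose mean-zero unit vectors $a_1,\dots,a_d\in L^2(W)$ with $\sum_{i,j}\langle a_i,a_j\rangle^2=d^2/K$. Such unit-norm tight frames exist for all $d\ge K$ (Benedetto and Fickus, 2003).

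Put $q_i=\varepsilon a_i(w)\tau_i$. Then $\theta_i=\varepsilon^2+O(\varepsilon^3)$, and we may take $B=1+O(\varepsilon)$. For $r=\sum_i(q_i-\varepsilon^2\tau_i^2/2)-\log\pi_w$, expansion of $\log Z$ gives

$$
r-r^*=\text{const}+\varepsilon^2\sum_{i<j}\langle a_i,a_j\rangle\tau_i\tau_j+O(\varepsilon^3).
$$

Therefore

$$
\Delta\le\mathrm{KL}(P\|Q_r)=\frac{\varepsilon^4}2\sum_{i<j}\langle a_i,a_j\rangle^2+O(\varepsilon^5)=\frac{\varepsilon^4}4\Bigl(\frac{d^2}K-d\Bigr)+O(\varepsilon^5).
$$

For $K<d$, this equals $(\frac14+o(1))(\theta^2/K-\sum_i\theta_i^2)$ as $\varepsilon\to0$. ∎

## Appendix G: Proof of Proposition 6

For orthogonal $O$, the pairs $t_j^O=((Os)_j,(Os')_j)$ are independent. The probabilities $P(w\mid t_j^O)$ are Gaussian integrals of $p_\varepsilon$. They are positive and symmetric, and they are smooth because the derivatives of $p_\varepsilon$ grow at most polynomially.

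The proof of Lemma 10 uses only independence, so it applies in the coordinates $Os$. Hence

$$
\min_\psi J(O,\psi)=-\sum_jI_\varepsilon(w;t_j^O).
$$

The right side is continuous in $(O,\varepsilon)$ by bounded convergence, since entropy is bounded and continuous on the probability simplex of $W$. The orthogonal group is compact. So minimizers exist, and every limit point $O_0$ is a minimizer for $\varepsilon=0$.

At $\varepsilon=0$, use the coordinates $y=Hs$. The model has the form (1) with $q_i=w_i(y_i+y_i')$. It satisfies (A1) and (A2), and its partition function factorizes. Thus $O=H$ gives an exact pair, and so does $O_0$. By part 1 of Theorem 1, the map $y\mapsto O_0H^\top y$ recovers $y$. Hence $O_0H^\top$ is a signed permutation matrix. ∎
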